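# Privacy Verification without Dominating Pairs for Poisson-Sampled Matrix Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo privacy verification needs a dominating pair with a computable privacy loss. For private training with Poisson sampling and arbitrarily correlated Gaussian noise, no tight pair is known, because the worst gradients may be high-dimensional and adaptively chosen. We show that the pair can be dispensed with, at a constant-factor cost in noise. Consider $n$ rounds with sampling rate $q\le1/2$, and suppose that $\delta\le\min\{q/4,1/n\}$ and $\sqrt\delta\le\varepsilon\le\log(2/q)$. For every lower-triangular strategy matrix, with entries of any sign, we determine the least noise for $(\varepsilon,\delta)$-differential privacy up to a universal constant. In particular, adaptive gradients in any dimension need only a constant factor more noise than fixed scalar gradients. For every fixed $\omega\in(0,1]$, the formula gives a verifier that uses one semidefinite program and $O(\delta^{-\omega}\log(1/\delta))$ samples. It evaluates no likelihood ratio, and its noise is optimal up to a factor depending only on $\omega$. Some loss is unavoidable: in the same parameter range, approximating the optimal noise within a certain constant greater than one is NP-hard.

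## 1 Introduction

Differentially private (DP) training combines random batches with Gaussian noise. In a *matrix mechanism*, the noise is correlated across rounds through a lower-triangular strategy matrix $C$ [1]. Every nonsingular covariance across rounds arises in this way, and $C=I$ gives DP-SGD. Privacy accounting asks how much noise a given privacy target requires.

Wang, Mahloujifar, Wu, Jia and Mittal [2] showed that this question can be answered by simulation. Their estimate-verify-release (EVR) paradigm runs a mechanism only after a randomized verifier accepts its privacy claim. Their verifier needs a known dominating pair and samples of its privacy loss. They leave mechanisms without these ingredients as an open direction.

**Motivation: the worst adversary is unknown.** Matrix mechanisms are a main application of EVR, and they already reach this limit. Without sampling, adaptive gradients are no worse than fixed ones [1]. With sampling, the known reduction to a fixed pair replaces $C$ by its entrywise absolute value [3, 4]. This can overstate the noise by a factor of order $\sqrt n$ (Remark 4). Under Poisson sampling the resulting pair also has $2^n$ components, and plain Monte Carlo needs about $1/\delta$ samples. These three obstacles are listed in [4, Section 1.4]. *Can a verifier certify nearly optimal noise against all adaptive adversaries without identifying the worst one?*

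We show that it can, up to a constant factor. Our results concern $n$ rounds of Poisson sampling at rate $q$, with
$$q\le\tfrac12,\qquad \delta\le\min\{q/4,\,1/n\},\qquad \sqrt\delta\le\varepsilon\le\log(2/q). \tag{1}$$
For example, $q=10^{-3}$ and $\delta=10^{-6}$ allow a million rounds and any $\varepsilon\in[0.001,7.6]$.

**A formula for the optimal noise.** Under (1), the optimal noise is within a universal constant of a sum of two explicit terms (Theorem 3). One is the noise of full-batch training. The other is a moment of a bilinear form in sparse random signs. The same formula holds for fixed scalar gradients, so adaptivity and dimension together cost only a constant.

**A verifier without a dominating pair.** Under (1), the formula can be estimated within a factor $K_\omega$ from $O(\delta^{-\omega}\log(1/\delta))$ samples, for any fixed $\omega\in(0,1]$. This gives an EVR verifier and a noise accountant for every $C$ (Theorem 7).

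**A limit on tight accounting.** Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no accountant running in time $\mathrm{poly}(n,1/\delta)$ brings the factor arbitrarily close to one throughout (1) (Theorem 8).

## 2 Privacy Accounting: a Game against Adaptive Gradients

**Symbols and notations.** Logarithms are natural. We write $|\cdot|$ for the Euclidean norm of a vector or array, and $\|X\|_k=(\mathbb E|X|^k)^{1/k}$. The letter $K$ and the symbol $\lesssim$ stand for universal constants unless a subscript shows a dependence. The matrix $C\in\mathbb R^{n\times n}$ is lower triangular, with columns $c_t$ and Gram matrix $G=C^\top C$. The hockey-stick divergence is $\mathsf E_\gamma(P\|Q)=\sup_A\,(P(A)-\gamma Q(A))$.

**The mechanism.** Let $z_1,\dots,z_n$ be independent secret Bernoulli$(q)$ coins, and let $W\in\mathbb R^{n\times d}$ be standard Gaussian. In round $t$, an adversary chooses $g_t\in\mathbb R^d$ with $|g_t|\le1$ as a function of the earlier output rows $Y_{<t}$. The transcript has law $P$ when the target record is present and $Q$ when it is absent:
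$$P:\ Y_t=\sum_{s\le t}C_{ts}z_sg_s+\sigma W_t,\qquad\qquad Q:\ Y_t=\sigma W_t .$$
Given their sampling coins, the contributions of other records are functions of earlier outputs and can be subtracted. Randomized adversaries are mixtures of deterministic ones. The game therefore describes add/remove privacy for all adaptive clipped queries.

**Definition 1 (Optimal noise).** Let $\sigma^*$ be the infimum of those $\sigma$ for which $\mathsf E_{e^\varepsilon}(P\|Q)\le\delta$ and $\mathsf E_{e^\varepsilon}(Q\|P)\le\delta$ for every $d$ and every adversary. Let $\sigma^{\rm fix}$ be the same infimum when $d=1$ and $g\in[-1,1]^n$ is fixed in advance.

More noise preserves privacy, by post-processing. Rescaling $C$ lets us take $\sigma=1$ in most proofs. We write $L=dP/dQ$ and
$$\ell_u(y)=\exp\big(\langle u,y\rangle-|u|^2/2\big).$$

**Lemma 2 (Causal shifts).** Let $u(y)$ be a bounded array whose row $t$ depends only on $y_{<t}$. Then $y\mapsto y-u(y)$ is a volume-preserving bijection, and the first $t$ rows of $y$ and of its image determine each other. The solution of $Y=W+u(Y)$ has density $\ell_{u(y)}(y)$ with respect to the standard Gaussian.

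This standard fact follows by solving for the rows in order and integrating them in reverse order.

## 3 The Optimal Noise Level

### 3.1 A Two-Term Formula

Put $k=\log(1/\delta)$ and $p=\lceil k/\varepsilon\rceil$. The *full-batch sensitivity* $\Delta$ is given by a semidefinite program:
$$\Delta^2=\max_{|g_t|\le1}\Big|\sum_tc_t\otimes g_t\Big|^2=\max\{\operatorname{tr}(GX):X\succeq0,\ X_{tt}\le1\}.$$
Let $\eta\in\{-1,0,1\}^n$ have independent coordinates, each equal to $+1$ and to $-1$ with probability $q/2$. Let $U$ be a sum of $p$ independent copies of $C\eta$, and let $U'$ be an independent copy of $U$. Define
$$B=\langle U,U'\rangle,\qquad\qquad \Theta=\frac{q\sqrt k}{\varepsilon}\,\Delta+\sqrt{\frac{\|B\|_k}{k}} .$$
The variable $B$ involves neither an adversary nor Gaussian noise.

**Theorem 3.** There is a universal constant $K$ such that, for every lower-triangular $C$ and all parameters satisfying (1),
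$$\Theta/K\ \le\ \sigma^{\rm fix}\ \le\ \sigma^*\ \le\ K\Theta .$$

The lower bound is proved in Appendix E. The two directions of the upper bound need different arguments, which we describe next.

**Remark 4 (The cost of discarding signs).** Let $n=2m$, and let $C$ be zero except for a normalized Hadamard matrix in its lower-left block. Then $\Delta=\sqrt m$, so even the unamplified analysis gives $\sigma^*\lesssim\sqrt{mk}/\varepsilon$. Taking absolute values raises $\Delta$ to $m$. Under (1), Theorem 3 shows that the required noise then grows by a factor $\Omega(q\sqrt n)$.

### 3.2 Bounding the Forward Divergence

We state the criterion for a more general mechanism. Round $t$ has two bounded arrays $v_t^y(0)$ and $v_t^y(1)$, which depend only on $y_{<t}$ and vanish in the rows before $t$. Under $P$ we have $Y=W+\sum_tv_t^Y(z_t)$, and under $Q$ we have $Y=W$.

Take $R$ independent copies $z^1,\dots,z^R$ of the coins. Call a random array $y$ *admissible* if its row $t$ is a function of the coins of rounds $1,\dots,t$ and of independent randomness. For fixed sets $I_1,\dots,I_R\subseteq[n]$, define the *overlap*
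$$S=\sum_{a<b}\Big\langle\sum_{t\in I_a}v_t^y(z_t^a),\ \sum_{t\in I_b}v_t^y(z_t^b)\Big\rangle .$$

**Theorem 5.** Let $q\le1/2$, $\gamma\ge1$, $s\ge0$ and $R\ge2$. Suppose that $\Pr[S>s]\le\beta$ for all admissible $y$ and all $I_1,\dots,I_R$. Then
$$\mathsf E_\gamma(P\|Q)\le n\,e^{s}\big(\gamma^{1-R}+\gamma nR\beta/q\big).$$

A moments accountant would need $\mathbb Ee^S$, which can be dominated by the event that the record joins every batch. Theorem 5 needs only one tail probability. Its proof caps the density after each round and stops when the overlap first crosses $s$.

The overlap is affine in each coin, and each gradient is chosen before its coin is drawn. After the mean is separated, convexity lets us replace the adversary by random signs. Appendix C gives the details.

### 3.3 Bounding the Reverse Divergence

**Theorem 6.** Let $\sigma=1$ and $q\le1/2$. For every $C$, every adaptive adversary and every $\alpha\ge1$,
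$$\log\mathbb E_QL^{-\alpha}\le K\alpha^2q^2\Big(\Delta^2+\sum_{i,j}\big(\cosh(KG_{ij})-1\big)\Big).$$

For fixed gradients, $\log L$ is a convex function of the noise, and such functions have light lower tails [5]. Adaptivity destroys this convexity. Appendix D instead builds a lower bound on $\log L$ one column at a time. While a new column is inserted, the weights of the older columns are raised just enough to cancel their interaction with it.

## 4 Monte Carlo Verifier and Accountant

> **Algorithm 1.** Input: $C,q,\varepsilon,\delta$, an exponent $\omega\in(0,1]$, and a proposed noise level $\sigma$.
> 1. Compute $\hat\Delta\in[\Delta,2\Delta]$ by semidefinite programming.
> 2. Draw $M=\lceil4k\delta^{-\omega}\rceil$ independent pairs $(U,U')$.
> 3. Let $\hat t$ be the largest of all $|G_{ij}|$, all sampled $|\langle c_i,U\rangle|$ and all sampled $|\langle U,U'\rangle|$.
> 4. Set $\hat\sigma=K_\omega\big(q\sqrt k\,\hat\Delta/\varepsilon+\sqrt{\hat t/k}\big)$. Accept if $\sigma\ge\hat\sigma$.

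Each sample costs $O(n^2+np)$ arithmetic operations. Nothing depends on the model dimension $d$.

**Theorem 7.** For each $\omega\in(0,1]$ there are constants $K_\omega,K_\omega'$ with the following properties under (1).

1. With probability at least $1-\delta^2$, noise $\hat\sigma$ gives $(\varepsilon,\delta)$-DP and $\hat\sigma\le K'_\omega\sigma^*$.
2. For any fixed $\sigma$, the procedure that runs the mechanism on acceptance and otherwise outputs $\bot$ is $(\varepsilon,\delta)$-DP. If $\sigma\ge K'_\omega\sigma^*$, it rejects with probability at most $\delta^2$.

The proof is in Appendix F. By part 1, simply running the mechanism with noise $\hat\sigma$ is $(\varepsilon,\delta+\delta^2)$-DP.

## 5 Hardness of Tight Accounting

Given a tight dominating pair with a computable loss, more samples make Monte Carlo accounting arbitrarily accurate. For general strategy matrices, polynomially many samples do not suffice.

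**Theorem 8.** There is a constant $K_0>1$ such that approximating $\sigma^*$ within a factor $K_0$ is NP-hard. This holds for invertible $C$, $\delta=1/n$, $\varepsilon=\frac14\log n$, and a rate $q$ satisfying (1).

Appendix G gives a reduction from maximum cut. Sampling is the source of the hardness: for $q=1$, the optimal noise is determined by the semidefinite program for $\Delta$.

## 6 Conclusion & Limitations

In the range (1), the privacy of every Poisson-sampled matrix mechanism can be verified against all adaptive adversaries with a constant-factor loss in noise. Removing the loss entirely is NP-hard.

**Limitations.** The constants are large and have not been optimized, and we report no experiments. Where near-exact accountants apply, they remain more accurate. The proofs use independence of the coins across rounds, so they do not cover balls-in-bins batching or shuffling. The hard instances have logarithmic $\varepsilon$, and the best approximation factor remains open.

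## References

[1] S. Denisov, H. B. McMahan, K. Rush, A. Smith, A. Thakurta. Improved differential privacy for SGD via optimal private linear operators on adaptive streams. NeurIPS 2022.

[2] J. T. Wang, S. Mahloujifar, T. Wu, R. Jia, P. Mittal. A randomized approach to tight privacy accounting. arXiv:2304.07927.

[3] C. A. Choquette-Choo, A. Ganesh, T. Steinke, A. Thakurta. Privacy amplification for matrix mechanisms. ICLR 2024.

[4] C. A. Choquette-Choo, A. Ganesh, S. Haque, T. Steinke, A. Thakurta. Near exact privacy amplification for matrix mechanisms. arXiv:2410.06266.

[5] G. Paouris, P. Valettas. A Gaussian small deviation inequality for convex functions. Ann. Probab., 2018.

[6] C. A. Choquette-Choo et al. (Amplified) banded matrix factorization: a unified approach to private training. NeurIPS 2023.

[7] A. Dong, A. Ganesh. Privacy amplification for BandMF via $b$-min-sep subsampling. arXiv:2602.09338.

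[8] J. Schuchardt, N. Kalinin. Sampling-free privacy accounting for matrix mechanisms under random allocation. arXiv:2601.21636.

[9] J. Murtagh, S. Vadhan. The complexity of computing the optimal composition of differential privacy. TCC 2016.

[10] M. Gaboardi, K. Nissim, D. Purser. The complexity of verifying loop-free programs as differentially private. arXiv:1911.03272.

[11] A. Bandeira, A. El Alaoui, S. Hopkins, T. Schramm, A. Wein, I. Zadik. The Franz–Parisi criterion and computational trade-offs in high dimensional statistics. NeurIPS 2022.

[12] V. de la Peña, E. Giné. *Decoupling: From Dependence to Independence.* Springer, 1999.

[13] Yu. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. Optim. Methods Softw., 1998.

[14] S. Janson. Poisson approximation for large deviations. Random Structures Algorithms, 1990.

[15] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.

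[16] P. Berman, M. Karpinski. On some tighter inapproximability results. ICALP 1999.

[17] A. Dembo, O. Zeitouni. *Large Deviations Techniques and Applications.* Springer, 1998.

## A Extended Related Work

**Amplified matrix mechanisms.** Banded matrices reduce to DP-SGD under cyclic sampling [6]. Conditional composition [3] treats more general matrices but can be loose. Near-exact Monte Carlo accountants exist for nonnegative matrices with balls-in-bins batches [4], and for nonnegative banded matrices with $b$-min-sep sampling [7]. Deterministic bounds for balls-in-bins appear in [8]. To our knowledge, no earlier analysis is within a constant factor of optimal for all signed matrices.

**Hardness.** Exact optimal composition is #P-hard but can be approximated efficiently [9]. Exact Rényi accounting for balls-in-bins is also #P-hard [8]. Approximating the privacy of general programs is NP-hard [10]. Theorem 8 gives inapproximability for an explicit Gaussian mechanism with polynomially small $\delta$.

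**Borrowed techniques.** Overlaps of independent signals are a classical tool in Gaussian detection; see [11] for a truncated version. Symmetrization, decoupling and the Hoffmann-Jørgensen inequality are standard [12]. The arcsine embedding underlies the $\pi/2$ theorem of Rietz and Nesterov [13]. Appendix D uses the usual mean-field bound, and its differentiation of a Laplace transform follows the proof of Janson's inequality [14].

## B Moments of the Overlap

From (1) we have
$$k\ge2,\qquad \varepsilon\le k,\qquad n\le e^k,\qquad 4/q\le e^k,\qquad p\le2k/\varepsilon,\qquad 5p\le e^{2k}.$$
Let $B_{p'}$ denote $B$ with $p'$ copies on each side. By Jensen's inequality, adding copies on either side does not decrease the norm. Splitting into groups then gives
$$\|B_{p'}\|_k\le j^2\|B_{p''}\|_k\qquad\text{whenever }p'\le jp''. \tag{2}$$
Conditioning on a single sign and using $q^{1/k}\ge1/e$ gives
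$$\|\langle c_i,U\rangle\|_k\le e\|B\|_k,\qquad |G_{ij}|\le e^2\|B\|_k. \tag{3}$$

**Lemma 9 (Hoffmann-Jørgensen).** Let $N$ be a seminorm. Let $X$ be a finite sum of independent symmetric vectors, each of seminorm at most $t$. If $\Pr[N(X)>t]\le e^{-r}$ with $r\ge2$, then
$$\mathbb Ee^{rN(X)/(8t)}\le e^r\qquad\text{and}\qquad\|N(X)\|_k\lesssim t(1+k/r).$$

*Proof.* Let $X^*$ be the largest seminorm of a partial sum. By Lévy's inequality, the partial sums started at any fixed index exceed $t$ with probability at most $2e^{-r}$. Stopping when level $s$ is first exceeded gives $\Pr[X^*>s+2t]\le2e^{-r}\Pr[X^*>s]$. Hence $\Pr[N(X)>2jt]\le e^{-jr/2}$ for all integers $j\ge0$. Summing over $j$ gives both bounds. ∎

**Lemma 10.** Let $\omega\in(0,1]$. Suppose that $|G_{ij}|\le t$ and $\Pr[|\langle c_i,U\rangle|>t]\le\delta^\omega$ for all $i,j$, and that $\Pr[|B|>t]\le\delta^\omega$. Then $\|B\|_k\lesssim_\omega t$. The same holds when $U$ has fewer than $p$ copies.

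*Proof.* If $\omega k<8$, then $n,p\lesssim_\omega1$, and $|B|\le n^2p^2t$ suffices. Otherwise put $N(u)=\|\langle U,u\rangle\|_k$. Lemma 9 gives $N(c_i)\lesssim_\omega t$.

By Markov's inequality, except with probability $n\delta^2+\delta^{\omega/2}\le\delta^{\omega/4}$, the vector $U'$ satisfies
$$\max_i|\langle c_i,U'\rangle|\lesssim_\omega t\qquad\text{and}\qquad\Pr\big[|B|>t\mid U'\big]\le\delta^{\omega/2}.$$
For such $U'$, Lemma 9 applied conditionally gives $N(U')\lesssim_\omega t$. Applying it once more, to $U'$ in the seminorm $N$, gives $\|B\|_k=\|N(U')\|_k\lesssim_\omega t$. ∎

**Lemma 11.** If $C\neq0$, there is $\theta\gtrsim k/\|B\|_k$ with $p^2q^2\sum_{i,j}(\cosh(\theta G_{ij})-1)\le3k$.

*Proof.* Put $t=e^{12}\|B\|_k$, $\theta=k/(16et)$ and $x_i=\langle c_i,U'\rangle$, and keep the seminorm $N$ above. Call $U'$ good if $N(U')\le t$ and all $|x_i|\le t$. By (3) and Markov's inequality, $U'$ is bad with probability at most $\delta^8$.

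For good $U'$, Lemma 9 with threshold $et$ and $r=k$ gives
$$p\sum_i\log\big(1+q(\cosh(2\theta x_i)-1)\big)=\log\mathbb E[e^{2\theta B}\mid U']\le k.$$
Each logarithm is at most $k/p\le\varepsilon\le\log(2/q)$. Hence $\cosh^2(\theta x_i)\le\cosh(2\theta x_i)\le2/q^2$. Since $\log(1+y)\ge y/2$ on $[0,2]$, we obtain $pq\sum_i(\cosh(\theta x_i)-1)\le2k$.

Lemma 9 and (3) also give $\mathbb Ee^{2\theta|x_i|}\le e^k$. By Cauchy–Schwarz, bad $U'$ contribute at most $pne^{k/2}\delta^4\le1$ to the expectation of the last sum. Finally,
$$\mathbb E\cosh(\theta x_i)-1=\prod_j\big(1+q(\cosh(\theta G_{ij})-1)\big)^p-1\ge pq\sum_j(\cosh(\theta G_{ij})-1).\qquad∎$$

## C Proofs for the Forward Divergence

### C.1 Proof of Theorem 5

**Capping.** Fix $y$ and freeze the arrays $v_t=v_t^y$. Define
$$(A_tf)(x)=\mathbb E_{z_t}\big[\ell_{v_t(z_t)}(x)\,f(x-v_t(z_t))\big].$$
Since $\ell_u(x)\ell_v(x-u)=\ell_{u+v}(x)$, Lemma 2 gives $L(y)=(A_n\cdots A_11)(y)$. Put $f_0=1$, $h_t=A_tf_{t-1}$ and $f_t=\min\{h_t,\gamma\}$. Telescoping gives
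$$A_n\cdots A_11=f_n+\sum_tA_n\cdots A_{t+1}(h_t-\gamma)_+ .$$
The frozen arrays defining $h_t$ depend only on $y_{<t}$. For fixed $z_{>t}$, the causal shift by $\sum_{r>t}v_r^y(z_r)$ leaves those rows unchanged. By Lemma 2, the operators $A_n\cdots A_{t+1}$ therefore disappear when we evaluate at $y$ and integrate against $Q$. As $f_n\le\gamma$,
$$\mathsf E_\gamma(P\|Q)=\mathbb E_Q(L-\gamma)_+\le\sum_t\mathbb E_Q\big[h_t(Y)\mathbf 1\{h_t(Y)>\gamma\}\big]. \tag{4}$$

**The capped posterior.** Fix $t$, and write $m_r=\sum_{r<i\le t}v_i(z_i)$. Unrolling the recursion shows that
$$\pi_y(z_1,\dots,z_t)=\Pr[z_1,\dots,z_t]\,\frac{\ell_{m_0}(y)}{h_t(y)}\prod_{r=1}^{t-1}\frac{f_r}{h_r}(y-m_r)$$
is a probability distribution. Each factor $f_r/h_r$ is at most one. For $0\le r<t$, summing out the first $r$ coins gives
$$\pi_y(z_{r+1},\dots,z_t)\le\Pr[z_{r+1},\dots,z_t]\;\ell_{m_r}(y)\,\frac{f_r(y-m_r)}{h_t(y)} . \tag{5}$$
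The last ratio is at most $\gamma/h_t(y)$, and it equals $1/h_t(y)$ when $r=0$.

**The first crossing.** Suppose that $h_t(y)>\gamma$, and draw $R$ independent sequences from $\pi_y$. Reveal their coins one at a time: round $t$ of copies $1,\dots,R$, then round $t-1$, and so on. After $j$ steps, let $m^{a,j}$ be the sum of the revealed arrays of copy $a$, and let $S_j$ be their overlap. Then $S_1=0$ and
$$\prod_a\ell_{m^{a,j}}=e^{S_j}\,\ell_{u_j},\qquad u_j=\sum_am^{a,j}.$$
Let $E_j$ be the event that $S_j\le s$ and that some value of the next coin makes $S_{j+1}>s$. It depends only on $y$ and the first $j$ coins. Either $S_{Rt}\le s$, or $E_j$ occurs for some $1\le j<Rt$.

Apply (5) to each copy with a revealed coin. For $E_j$, keep the factor $\gamma/h_t(y)$ of the first copy and bound the others by one. This gives
$$h_t(y)\le\gamma^{1-R}e^s\,\mathbb E_z\ell_{u_{Rt}}(y)+\gamma e^s\sum_j\mathbb E_z\big[\ell_{u_j}(y)\mathbf 1_{E_j}\big],$$
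where the coins now have their original independent law.

Integrate against $Q$. The first term gives $\gamma^{1-R}e^s$. By Lemma 2, the $j$th expectation becomes the probability of $E_j$ when $Y=W+u_j(Y)$, and this $Y$ is admissible. The next coin is independent of $Y$ and of the revealed coins, and takes each value with probability at least $q$. Thus $q\Pr[E_j]\le\Pr[S_{j+1}>s]\le\beta$. Substituting into (4) proves the theorem. ∎

### C.2 Replacing the Adversary by Random Signs

We show that $\mathsf E_{e^\varepsilon}(P\|Q)\le\delta$ when $\sigma=1$ and $\Theta$ is below a universal constant.

**Rounding the gradients.** Pad $g_t$ to the unit vector $\hat g_t=(g_t,\sqrt{1-|g_t|^2}\,e_t)\in\mathbb R^{d+n}$. The matrix with entries $\arcsin\langle\hat g_s,\hat g_t\rangle-\langle\hat g_s,\hat g_t\rangle$ is positive semidefinite, by the Schur product theorem. Append row $t$ of its Cholesky factor to $\hat g_t$, and call the result $\tilde g_t$. This vector depends only on $g_1,\dots,g_t$. For a standard Gaussian vector $h$,
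$$\langle\tilde g_s,\tilde g_t\rangle=\tfrac\pi2\,\mathbb E_h[\chi_s\chi_t],\qquad\chi_t=\operatorname{sign}\langle\hat g_t,h\rangle . \tag{6}$$
In particular, $\Delta^2\le\frac\pi2\max_{\chi\in\{\pm1\}^n}|C\chi|^2$.

**Separating the mean.** Consider the mechanism with
$$v_t(z)=\sqrt2\;c_t\otimes\big(q\,g_t,\ (z-q)\,\tilde g_t\big).$$
In each output row, add the first block to the first $d$ coordinates of the second block and divide by $\sqrt2$. This recovers the original mechanism, and we let the adversary act on the result. By post-processing, it suffices to treat the larger mechanism.

Apply Theorem 5 with $R=5p$, $s=k$ and $\gamma=e^\varepsilon$. The first block contributes at most $R^2q^2\Delta^2\le100k\Theta^2\le k/2$ to the overlap. By (6), the second contributes
$$S'=\pi\,\mathbb E_h\sum_{a<b}\langle C\xi^a,C\xi^b\rangle=2\pi\,\mathbb E_{h,J}\Big\langle\sum_{a\in J}C\xi^a,\sum_{b\notin J}C\xi^b\Big\rangle .$$
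Here $\xi_t^a=\mathbf 1\{t\in I_a\}\chi_t(z_t^a-q)$, and $J$ is a uniformly random subset of $[R]$.

**Convex comparison.** Fix $h$, $J$ and the independent randomness of $y$. Given the coins of earlier rounds, $\chi_t$ is fixed. The variables $\xi_t^a$ are then independent and centered, lie in $[-1,1]$, and satisfy $\mathbb E(\xi_t^a)_+=\mathbb E(\xi_t^a)_-\le q$. Bounding a convex function $\varphi$ by its chords on $[-2,0]$ and $[0,2]$ gives
$$\mathbb E\varphi(\xi_t^a)\le\varphi(0)+\tfrac q2\big(\varphi(2)+\varphi(-2)-2\varphi(0)\big)=\mathbb E\varphi(2\eta_t).$$
The $k$th absolute power of the bilinear form is convex in each $\xi_t^a$ separately. We may therefore replace these variables by independent copies of $2\eta_t$, from round $n$ down to round $1$, without decreasing its expectation. Minkowski's inequality and (2) give
$$\|S'\|_k\le2\pi\cdot4\cdot25\,\|B\|_k\le200\pi k\Theta^2 .$$
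So we can take $\beta=(400\pi\Theta^2)^k$, which is at most $e^{-9k}$ for small $\Theta$. Theorem 5 yields $\mathsf E_{e^\varepsilon}(P\|Q)\le e^{-2k}+e^{7k}\beta\le\delta$. ∎

## D Proofs for the Reverse Divergence

### D.1 Proof of Theorem 6

Write $v_t=c_t\otimes g_t$, $\ell_t=\ell_{v_t}$, $\psi(x)=e^x-1-x$ and $\kappa=2\alpha$. Note that $|\langle v_i,v_t\rangle|\le|G_{it}|$. In all minimizations and derivatives, the arrays $v_t$ are frozen.

**Step 1: a mean-field bound.** We claim that
$$\log L(y)\ge\min_x\Big\{\sum_t\log\big(1-q+q\ell_t(x)\big)+\tfrac12|y-x|^2\Big\}. \tag{7}$$
At the minimizer, $y-x=\sum_tr_tv_t$ with $r_t=q\ell_t(x)/(1-q+q\ell_t(x))$. For independent $z_t\sim\text{Bernoulli}(r_t)$,
$$L(y)=\prod_t\big(1-q+q\ell_t(x)\big)\cdot\mathbb E\exp\Big(\sum_tz_t\langle v_t,y-x\rangle-\sum_{s<t}z_sz_t\langle v_s,v_t\rangle\Big).$$
The exponent has mean at least $|y-x|^2/2$, so Jensen's inequality gives (7).

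**Step 2: inserting the columns.** For $i<t$, put $b_{it}=(\kappa+1)q\,\psi(2|G_{it}|)$, and let $\tau_i=\sum_{t>i}b_{it}$. Define $w_i\in(0,q]$ by $\frac{w_i}{1-w_i}=\frac q{1-q}e^{-\tau_i}$. These numbers are deterministic. For $\theta\in[0,1]$, let
$$f_i(x;b)=\log\big(1-w_i+w_ie^b\ell_i(x)\big)-w_i\langle v_i,x\rangle,$$
$$\Lambda_{t,\theta}(x)=\theta f_t(x;0)+\sum_{i<t}f_i\Big(x;\ \theta b_{it}+\sum_{i<s<t}b_{is}\Big),$$
$$F_{t,\theta}(y)=\min_x\big\{\Lambda_{t,\theta}(x)+\tfrac12|y-x|^2\big\}.$$
Then $F_{1,0}=0$ and $F_{t,1}=F_{t+1,0}$.

Fix $t,\theta$ and drop these subscripts. The function $\Lambda$ is smooth, convex and Lipschitz. Hence $F$ is convex, Lipschitz and continuously differentiable. Its minimizer $x=x(y)$ is 1-Lipschitz in $y$, and $\nabla F(y)=y-x=\nabla\Lambda(x)$. Let $r_i\in[0,1]$ now denote $\partial_bf_i$ at $x$ and the current value of $b$. The envelope theorem gives
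$$\partial_\theta F=f_t(x;0)+\sum_{i<t}b_{it}r_i. \tag{8}$$

Condition on $Y_{<t}$ under $Q$. Then $v_1,\dots,v_t$ are fixed, and the remaining rows are standard Gaussian. Let $\nu$ be their law reweighted by $e^{-\kappa F(Y)}$. Since $F$ and $\partial_\theta F$ grow at most linearly,
$$\partial_\theta\log\mathbb E_Q[e^{-\kappa F(Y)}\mid Y_{<t}]=-\kappa\,\mathbb E_\nu\partial_\theta F .$$
Step 3 proves that
$$\mathbb E_\nu\partial_\theta F\ge-K\kappa q^2(e^{KG_{tt}}-1). \tag{9}$$
Integrating over $\theta$ and iterating over $t$ then gives, for every adversary,
$$\log\mathbb E_Qe^{-\kappa F_{n,1}(Y)}\le K\kappa^2q^2\sum_t(e^{KG_{tt}}-1). \tag{10}$$

**Step 3: proof of (9).** Write $v=v_t$, $w=w_t$, $\lambda=|v|^2$, $H=\langle v,x(Y)\rangle$, $\ell=e^{H-\lambda/2}$ and $\bar s=\mathbb E_\nu H-\lambda/2$. Then
$$f_t(x;0)=\Phi(H-\lambda/2)-w\lambda/2,\qquad\Phi(s)=\log(1-w+we^s)-ws .$$
The function $\Phi$ is convex, with $\Phi(0)=\Phi'(0)=0$ and $\Phi''\ge w/(2e)$ on $[-1,1]$. So $\Phi(s)\ge w\min\{s^2,|s|\}/(4e)$. If $|\bar s|\ge6\max\{\lambda,\sqrt\lambda\}$, Jensen's inequality gives $\mathbb E_\nu f_t\ge0$, and (9) follows from (8).

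Suppose instead that $|\bar s|<6\max\{\lambda,\sqrt\lambda\}$. The measure $\nu$ has a log-concave density with respect to a standard Gaussian, and $H$ is $\sqrt\lambda$-Lipschitz. The Bakry–Émery and Herbst bounds [15] give $\mathbb E_\nu e^{a(H-\mathbb E_\nu H)}\le e^{a^2\lambda/2}$ for all real $a$. Therefore
$$\mathbb E_\nu\ell\lesssim e^{7\lambda},\qquad\mathbb E_\nu(\ell-1)^2\le(e^{\bar s}-1)^2+e^{2\bar s}(e^{2\lambda}-1)\lesssim e^{K\lambda}-1. \tag{11}$$

Put $D=\langle v,\nabla F(Y)\rangle$ and $\phi(a)=F(Y+av)-F(Y)-aD$. The function $\phi$ is convex with $\phi(0)=\phi'(0)=0$, so $\phi(1)$ and $\phi'(1)$ are at most $\phi(2)$. The array $v$ vanishes on the conditioned rows, and $H=\langle v,Y\rangle-D$. Gaussian integration by parts and a Gaussian shift by $v$ give, respectively,
$$\mathbb E_\nu H=-(\kappa+1)\mathbb E_\nu D,\qquad\mathbb E_\nu\ell=\mathbb E_\nu\exp\big(-(\kappa+1)D-\kappa\phi(1)-\phi'(1)\big).$$
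Using $e^a\ge1+a$, we find
$$\mathbb E_\nu(\ell-1-H)\ge-(\kappa+1)\,\mathbb E_\nu\phi(2). \tag{12}$$
Testing the minimum that defines $F(Y+2v)$ at $x+2v$ gives
$$\phi(2)\le\sum_{i\le t}\Big[\log\big(1-r_i+r_ie^{2\langle v_i,v\rangle}\big)-2r_i\langle v_i,v\rangle\Big]\le r_t\psi(2\lambda)+\sum_{i<t}r_i\psi(2|G_{it}|). \tag{13}$$
Since $\log(1+a)\ge a-a^2$ for $a\ge-1/2$, we have $f_t(x;0)\ge w(\ell-1-H)-w^2(\ell-1)^2$. Insert (12) and (13) into (8). As $w\le q$, the terms with $i<t$ are cancelled by $\sum_{i<t}b_{it}r_i$. The remaining terms are bounded by (11) and $r_t\le2w\ell$. This proves (9).

**Step 4: restoring the mean.** Let $u=\sum_iw_iv_i$, so that $|u|\le q\Delta$. By the choice of $w_i$,
$$f_i(x;\tau_i)+w_i\langle v_i,x\rangle-\log\big(1-q+q\ell_i(x)\big)=\log\frac{1-w_i}{1-q}\le q\tau_i .$$
Completing the square in (7) gives $\log L(y)\ge F_{n,1}(y-u)+\log\ell_u(y)-q\sum_i\tau_i$. By Cauchy–Schwarz,
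$$\big(\mathbb E_QL^{-\alpha}\big)^2\le e^{\kappa q\sum_i\tau_i}\cdot\mathbb E_Q\big[\ell_ue^{-\kappa F_{n,1}(Y-u)}\big]\cdot\mathbb E_Q\ell_u^{-(\kappa+1)} .$$
By Lemma 2, under the density $\ell_u$ the array $Y-u$ is standard Gaussian, and each $g_t$ is a function of its earlier rows. So (10) bounds the middle factor. Since $\mathbb E_Q\ell_{-(\kappa+1)u}=1$, the last factor is at most $e^{(\kappa+1)(\kappa+2)q^2\Delta^2/2}$.

Finally, use $\sum_tG_{tt}\le\Delta^2$, $e^x-1=x+\psi(x)$ and $\psi(|x|)\le2(\cosh x-1)$. ∎

### D.2 The Upper Bound in Theorem 3

Let $\sigma=1$ and let $\Theta$ be small. Lemma 11 supplies $\theta\gtrsim\Theta^{-2}$, and $\cosh(Kx)-1\le(K/\theta)^2(\cosh(\theta x)-1)$ once $\theta\ge K$. Theorem 6 with $\alpha=2p$ therefore gives $\log\mathbb E_QL^{-2p}\lesssim k(\Theta^2+\Theta^4)$. For small enough $\Theta$,
$$\mathsf E_{e^\varepsilon}(Q\|P)\le Q(L<e^{-\varepsilon})\le e^{-2p\varepsilon+k}\le\delta .$$
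Together with Appendix C.2 and rescaling, this shows that every $\sigma\ge K\Theta$ is private. ∎

## E Proof of the Lower Bound

Suppose that noise $\sigma=1$ is private against fixed scalar gradients. We show that $\Theta\lesssim1$.

**Columns.** Take $g=e_i$ and the event $\langle Y,c_i\rangle\ge|c_i|^2$. Privacy gives $q/2\le e^{\varepsilon-|c_i|^2/2}+\delta$, so $|c_i|^2\le4k$. If $k$ is bounded, then so are $n$, $p$ and $1/\varepsilon$, and we are done. Assume from now on that $k$ is large.

**Groups.** Call a random vector $X$ *$(a,b)$-hidden* if $\Pr[X+W\in A]\le e^a\Pr[W\in A]+b$ for all $A$. Each $\sum_tz_tg_tc_t$ is $(\varepsilon,\delta)$-hidden, and so is the mixture $C\eta$. Let $X$ be any of these vectors. We claim that there are $\rho\in(0,1]$ and $p_0\in[p/41,p]$, independent of $X$ and with $\rho\gtrsim1$, such that
$$\text{a sum of }p_0\text{ independent copies of }\rho X\text{ is }(a,b)\text{-hidden, with }a=k/20,\ b=e^{-k/3}. \tag{14}$$

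If $\varepsilon\le k/20$, take $\rho=1$ and $p_0=\lfloor k/(20\varepsilon)\rfloor$. Adding the copies one at a time shows that the sum is $(p_0\varepsilon,\,p_0e^{p_0\varepsilon}\delta)$-hidden. This suffices because $p_0\le ke^{k/2}$.

Otherwise take $p_0=1$ and $\rho^2=1/4000$. Let $L$ be the density of $X+W$ relative to $W$, and put $f=\min\{L,e^k\}$. Then $\|L-f\|_1\le\delta$ and $\|f\|_{1.01}\le e^{k/100}$. The density of $\rho X+W$ is $T_\rho L$, where $T_\rho$ is the Gaussian noise operator. Nelson's inequality $\|T_\rho f\|_{1+r}\le\|f\|_{1+\rho^2r}$ [15], with $r=40$, gives
$$\mathbb E(T_\rho L-e^{k/20})_+\le\delta+e^{-2k}e^{0.41k}\le2\delta .$$
This proves (14).

Let $V$ be a sum as in (14). For every unit vector $u$,
$$\Pr[\langle V,u\rangle>2\sqrt k]\le2\Pr[\langle V+W,u\rangle>2\sqrt k]\le2(e^{a-2k}+b)\le\tfrac12\delta^{1/5}. \tag{15}$$

**The first term of $\Theta$.** Choose a unit vector $u$ maximizing $\sum_t|\langle c_t,u\rangle|$. By (6), this maximum is at least $\sqrt{2/\pi}\,\Delta$. Take $g_t=\operatorname{sign}\langle c_t,u\rangle$. Then $\langle V,u\rangle$ is a sum of independent terms in $[0,2\sqrt k]$. Its mean is $\mu\gtrsim pq\Delta$, and its variance is at most $2\sqrt k\,\mu$. Chebyshev's inequality and (15) force $\mu\le16\sqrt k$. Hence $q\sqrt k\,\Delta/\varepsilon\lesssim1$.

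**The second term of $\Theta$.** Now take $X=C\eta$. Let $V'$ be an independent copy of $V$, let $L$ be the density of $V+W$ relative to $W$, and put $A=\{L>2e^a\}$. By (14), $\Pr[V+W\in A]\le2b$. Applying (14) again gives $\Pr[V+V'+W\in A]\le3e^ab$. On the other hand,
$$2e^a\ge\mathbb E\big[L(W)^2\mathbf 1\{W\notin A\}\big]=\mathbb E\big[e^{\langle V,V'\rangle}\Pr[V+V'+W\notin A\mid V,V']\big].$$
The conditional probability is at least $1/2$, except with probability $6e^ab$. Thus
$$\Pr[\langle V,V'\rangle>k]\le6e^ab+4e^{a-k}\le\tfrac12\delta^{1/5}.$$
By symmetry of $V$, this bound and (15) also control the lower tails. Lemma 10 now applies to $\rho C$ with $p_0$ copies, $t=4k$ and $\omega=1/5$. With (2), it gives $\|B\|_k\lesssim k$. ∎

## F Proofs for the Verifier

Consider the $n+1$ statistics $|B|$ and $|\langle c_i,U\rangle|$. For each, the probability that more than $\delta^\omega$ of its mass lies above its sample maximum is at most $(1-\delta^\omega)^M\le\delta^4$. Except with probability $2\delta^3$, Lemma 10 therefore gives $\|B\|_k\lesssim_\omega\hat t$.

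By (3) and Markov's inequality, $\hat t\le e^9\|B\|_k$ except with probability $M(n+1)\delta^8\le2\delta^4$. The two failure probabilities sum to at most $\delta^2$. For a large enough $K_\omega$, part 1 of Theorem 7 follows from Theorem 3.

Part 2 is the EVR argument of [2]. The verifier does not see the data. If the mechanism with noise $\sigma$ is private, mixing it with $\bot$ preserves privacy. If it is not, part 1 shows that it runs with probability at most $\delta^2$. The rejection bound also follows from part 1. ∎

## G Proof of Hardness

There are constants $0<a_0<a_1\le1$ for which it is NP-hard to decide whether the maximum cut of a 3-regular graph contains at most an $a_0$ fraction, or at least an $a_1$ fraction, of its edges [16]. Let the graph have $m$ vertices, with $m$ large.

**The matrix.** A block has one round per vertex, followed by one round per edge. The row of an edge has entries $+1$ and $-1$ in the columns of its endpoints, and all other entries are zero. On vertex columns, $G$ is the graph Laplacian, whose norm is at most 6. Let $C$ consist of $T=m^{10}$ diagonal blocks, so that $n=5mT/2$. Take $\delta=1/n$, $\varepsilon=\frac14\log n$ and $q^2\asymp(\log n)/n$, with a constant chosen below. Then (1) holds. Write $\theta=\sigma^{-2}$, which will be constant.

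**One block.** The relevant gradients of a block are fixed before its edge rows are observed. Condition on them, and let $L_0$ be the likelihood ratio of those rows. The normalized signal of a set of $j$ sampled vertices has squared norm at most $6\theta j$. Expanding over sampled sets gives $\|L_0-1\|_r=O(qm)$ for each fixed $r\ge1$, and
$$\mathbb E_Q(L_0-1)^2=q^2m\,w(g,\theta)+O(q^3m^3),\qquad w(g,\theta)=\frac1m\sum_{i,j}\big(e^{\theta G_{ij}\langle g_i,g_j\rangle}-1\big).$$
Also $L_0\ge(1-q)^m\ge1/2$. For each fixed real $\alpha$, Taylor's theorem gives, uniformly in $g$,
$$\log\mathbb E_QL_0^\alpha=\tfrac12\alpha(\alpha-1)q^2m\,w(g,\theta)+O(q^3m^3). \tag{16}$$
Over all $T$ blocks, the errors sum to $o(1)$.

**The gap.** A cut of fraction at least $a_1$ gives scalar gradients with
$$w(g,\theta)\ge w_1(\theta):=e^{3\theta}-4+3a_1e^\theta .$$
Fix $a'\in(a_0,a_1)$. A random hyperplane cuts an edge with $\langle g_i,g_j\rangle<-(1-\tau)$ with probability at least $1-\arccos(1-\tau)/\pi$. For a small constant $\tau$, a graph with maximum cut at most $a_0$ therefore has at most an $a'$ fraction of such edges. For that graph, in every dimension,
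$$w(g,\theta)\le w_0(\theta):=e^{3\theta}-4+3a'e^\theta+3e^{(1-\tau)\theta}.$$
Choose $\theta_0$ so large that $w_0(\theta_0)<w_1(\theta_0)$. By continuity, there are $\theta_1<\theta_0$ and $\bar w$ with $w_0(\theta_0)<\bar w<w_1(\theta_1)$.

The function $I(v)=(1/4-v/2)^2/(2v)$ decreases from $\infty$ to $0$ on $(0,1/2)$. Let $I(\bar v)=1$, and choose a rational $q$ with $Tq^2m\bar w=(\bar v+o(1))\log n$.

**Small cuts.** Take $\theta=\theta_0$ and $v=\bar v\,w_0(\theta_0)/\bar w<\bar v$. Apply (16) block by block. For fixed $\alpha>1$ and every adaptive adversary, both $\mathbb E_QL^\alpha$ and $\mathbb E_QL^{1-\alpha}$ are at most $n^{\alpha(\alpha-1)v/2+o(1)}$. Markov's inequality with $\alpha=\frac12+\frac1{4v}$ bounds both hockey-stick divergences by $n^{-I(v)+o(1)}=o(\delta)$. Hence $\sigma^*\le\theta_0^{-1/2}$.

**Large cuts.** Take $\theta=\theta_1$ and use the cut in every block. Scale the gradients down so that $Tq^2m\,w(g,\theta_1)=(v'+o(1))\log n$, for a constant $v'$ slightly above $\bar v$. By (16), for every real $a$,
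$$\frac{\log\mathbb E_Pe^{a\log L}}{\log n}\longrightarrow\frac{a(a+1)v'}2 .$$
The limit is finite and differentiable everywhere. The Gärtner–Ellis theorem [17, Theorem 2.3.6] gives $P(\log L>\varepsilon+1)\ge n^{-I(v')-o(1)}$. As $I(v')<1$, the ratio $\mathsf E_{e^\varepsilon}(P\|Q)/\delta$ tends to infinity. Hence $\sigma^*\ge\theta_1^{-1/2}$.

Finally, replace $C$ by the invertible matrix $C+n^{-3}I$. By the chain rule for relative entropy and Pinsker's inequality, this moves $P$ by $O(n^{-5/2})$ in total variation, for every adversary. Both divergences change by $o(\delta)$, so both conclusions survive. Theorem 8 follows for any $1<K_0<(\theta_0/\theta_1)^{1/4}$. ∎
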